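\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}{D_{KL}}
\newcommand{\TV}{D_{TV}}
\newcommand{\rmax}{r^{\max}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}

\title{The Horizon Certified by the $\ell_2$ Loss\\ in Model-based Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model of a deterministic environment is trained with an $\ell_2$ loss on real states and then run on its own outputs. We determine how long a horizon a loss of $\epsilon$ certifies. For deterministic rollouts it is $O(\log(1/\epsilon))$ in \emph{every} Lipschitz environment, under \emph{every} data distribution, once the dimension exceeds a logarithmic threshold. Some model with loss $\epsilon$ and a Lipschitz constant independent of $\epsilon$ switches, after that many steps, to simulating another prescribed system. Gaussian noise in the rollouts lengthens the horizon exponentially. If the real next-state distribution has Fisher information $J$, noise of variance $2\epsilon/\sqrt J$ gives cumulative reward error $O(H^{3/2}\epsilon^{1/2}J^{1/4})$ at effective horizon $H$. This needs no contraction, stability or continuity of the environment, the model or the policy. The bound is minimax optimal in all three parameters among all ways of using the model, so the certified horizon becomes $\Theta(1/(\epsilon\sqrt J))$.
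\end{abstract}

\section{Introduction}

Model-based Reinforcement Learning (MBRL) replaces environment queries by rollouts of a learned model. Its theory is simple when the model is accurate in total variation. In deterministic control, however, models are fitted by least squares, and the total variation error equals one wherever a prediction is inexact. It is then unclear what a small loss says about a long rollout \citep{jiang2024}.

\citet{fan2020} trace the difficulty to an asymmetry: the loss is an average over real states, while the model is used on states that it generates. They overcome it when the model's Bellman flow operator is a contraction in Wasserstein distance, and they use short branched rollouts to enforce this. Without contraction they obtain a one-sided bound, and only for nearly nonexpansive models. These conditions concern the \emph{learned} model. This leaves two questions. Can a stable environment or well-spread data replace such conditions? If not, can a model that violates them still be used over a long horizon?

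We answer both. Write $H$ for the effective horizon and $\epsilon$ for the root mean squared loss.

\begin{enumerate}
\item \textbf{No environment and no data distribution makes deterministic rollouts safe} (Theorem~\ref{thm:lower}). In dimension $d\gtrsim\log H$, a Lipschitz model with loss $e^{-c\min(d,H)}$ can spend most of a rollout simulating a different system. This happens even if the environment forgets its state in one step and the data are standard Gaussian. The model hides a faint mark in its prediction, recognizes it at the next step, and answers with a mark twice as large. Real states almost never carry a mark, so the loss sees only the first one.

\item \textbf{Noise makes every accurate model safe} (Theorem~\ref{thm:upper}), provided the real next-state distribution has finite Fisher information $J$. The KL divergence between the real and simulated occupancy measures is then at most $H\epsilon\sqrt J$. The appropriate variance has order $\epsilon$. A variance of the size fitted by maximum likelihood, $\epsilon^2/d$, is too small.

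\item \textbf{Noise injection is optimal} (Theorem~\ref{thm:minimax}). No other use of the model improves the resulting reward bound by more than a constant factor.
\end{enumerate}

We also derive a guarantee for policy optimization, and we treat state distributions without a density by means of a denoiser. The paper is theoretical and contains no experiments.

\section{Preliminaries}

States lie in $\R^d$ and actions in a Borel subset $\A$ of a Euclidean space. Norms are Euclidean, and all maps and kernels are measurable. We fix an initial distribution $\rho_0$, a reward $0\le r\le\rmax$ and a discount $\gamma\in(0,1)$, and put $H=1/(1-\gamma)$. A policy $\pi$ and a transition kernel $T$ have occupancy measure and cumulative reward
\[
\rho_T^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}(s_t,a_t),
\qquad R(\pi,T)=H\,\E_{\rho_T^\pi}[r].
\]
The symbol $\rho_T^\pi$ also denotes the state marginal. We write deterministic transitions as maps $s'=f(s,a)$.

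\subsection{Bellman Flow Operator}

For a state distribution $m$, let
\[
B_{\pi,T}\,m=(1-\gamma)\rho_0+\gamma\int T(\cdot|s,a)\,\pi(da|s)\,m(ds).
\]
Markov kernels do not increase total variation, so $B_{\pi,T}$ is a $\gamma$-contraction in $\TV$. Its unique fixed point is $\rho_T^\pi$. As in \citet[Lemmas 1 and 2]{fan2020}, any two transitions satisfy
\begin{equation}\label{eq:basic}
|R(\pi,T)-R(\pi,T')|\le\rmax H\,\TV(\rho_T^\pi\|\rho_{T'}^\pi),
\qquad
\TV(\rho_T^\pi\|\rho_{T'}^\pi)\le H\,\TV(\rho_T^\pi\|B_{\pi,T'}\rho_T^\pi).
\end{equation}
The \emph{next-state distribution} of the real transition $T$ is $\nu^\pi=\int T(\cdot|s,a)\,\rho_T^\pi(ds,da)$. It is the law of the regression targets, and $\rho_T^\pi=(1-\gamma)\rho_0+\gamma\nu^\pi$.

\subsection{Model-based RL}

The loss of a model $\hat f$ under a data distribution $\mu$ on $\R^d\times\A$ is
\[
\epsilon_\mu(\hat f)=\big(\E_\mu\|f(s,a)-\hat f(s,a)\|^2\big)^{1/2}.
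\]
For general kernels we set $\epsilon_\mu(\hat T)^2=\E_\mu W_2^2(T(\cdot|s,a),\hat T(\cdot|s,a))$, which agrees with this definition for maps. The \emph{noisy model} $\hat T_\sigma$ adds independent $\N(0,\sigma^2I)$ noise to each prediction. Thus $\hat f_\sigma$ generates $s_{t+1}=\hat f(s_t,a_t)+\sigma\xi_{t+1}$, with $\xi_{t+1}$ standard normal. Training is unchanged.

The \emph{Fisher information} of a density $\nu$ is
\[
J(\nu)=4\int\|\nabla\sqrt\nu\|^2=\E_\nu\|\nabla\log\nu\|^2 .
\]
It is infinite unless $\sqrt\nu$ lies in the Sobolev space $W^{1,2}(\R^d)$. For example, $J(\N(0,I))=d$.

\section{Related Work}

\paragraph{Error bounds.}
Let $\hat\eta$ be the closed-loop Lipschitz constant of the model, and let $\epsilon_1\le\epsilon$ be the mean norm of its on-policy error. Suppressing constants of the reward and policy, \citet[Theorems 3 and 4]{fan2020} give
\begin{equation}\label{eq:fr}
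|R(\pi,f)-R(\pi,\hat f)|\lesssim\frac{H\epsilon_1}{1-\gamma\hat\eta},
\qquad\qquad
R(\pi,f)-R(\pi,\hat f)\lesssim H^{5/2}\sqrt{\epsilon_1}.
\end{equation}
The first bound requires $\gamma\hat\eta<1$. The second requires $\hat f$ to be $(1+O(1/H))$-Lipschitz in the state. Contraction conditions also appear in \citet{asadi2018} and, recently, \citet{timor2026}, while \citet{luo2019} assume a Lipschitz value function. Without contraction, Lipschitz estimates grow exponentially in time and are informative for order $\log(1/\epsilon)$ steps. The H\"older bounds of \citet{maran2023} for imitation have the same range, because their exponent is $O(1/H)$.

\paragraph{Lower bounds.}
The closest negative result is due to \citet{simchowitz2025}. They construct stable imitation problems on which every algorithm returning a smooth deterministic policy suffers exponential compounding. They also show that well-spread data prevent this under smoothness and stability assumptions, and \citet{zhang2025} obtain positive results from noisy data collection. Their lower bound covers all such algorithms on selected systems. Ours covers all systems and data distributions, for a selected model. In generative modeling, small $L^2$ error is known not to guarantee convergence of samplers in total variation \citep{li2024} or Wasserstein distance \citep{zhou2026}. Our mark is a smooth form of quantization watermarking \citep{chen2001}. \citet{chu2017} observed networks hiding signals in their outputs.

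\paragraph{Noise in rollouts.}
Probabilistic models are often used for deterministic tasks \citep{chua2018,janner2019}. The closest antecedent of Theorem~\ref{thm:upper} is the KL bound of \citet{albergo2023} for diffusions with an inexact velocity and score. Setting their score estimate to zero gives the same trade-off for continuous-time flows. We treat arbitrary controlled maps and kernels, need regularity only of one time-averaged distribution, and prove minimax optimality. Our proof adds noise and then resamples from the posterior, a device used by \citet{block2023} for imitation under a stability assumption. Comparing a chain with another that preserves a given measure goes back to \citet{dv1975}. Rollouts have also been stabilized by a learned denoiser \citep{pedersen2025} and by architectures that preserve a reference distribution \citep{du2026}.

\section{Main Result}

We first study rollouts with little or no noise (\S\ref{sec:det}), then rollouts with enough noise (\S\ref{sec:noisy}), and finally state distributions without a density (\S\ref{sec:singular}). The Appendix contains the complete proofs.

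\subsection{MBRL with Deterministic Rollouts}\label{sec:det}

\subsubsection{Watermark Lemma}

Fix a size $\delta>0$, a strength $0<z\le\sqrt d$ and a key $u\in[0,2\pi)^d$. Put $h=\delta/z$ and $\alpha=z/\sqrt d$. Define a \emph{writer} $Q:\R^d\to\R^d$ and a \emph{reader} $S:\R^d\to\R$ by
\begin{equation}\label{eq:mark}
Q(y)_l=y_l-\alpha h\sin(y_l/h+u_l),
\qquad
S(x)=\frac h{\sqrt d}\sum_{l=1}^d\cos(x_l/h+u_l).
\end{equation}

\begin{lemma}\label{lem:mark}
The maps $Q-\mathrm{id}$ and $S$ are $1$-Lipschitz, and $\|Q(y)-y\|\le\delta$. If $u$ is uniform, $\xi\sim\N(0,I)$ is independent of $u$, and $0\le\sigma\le h$, then for every fixed $y$,
\[
\Prob\big(S(y)>\delta/16\big)\le e^{-z^2/512},
\qquad
\Prob\big(S(Q(y)+\sigma\xi)<3\delta/16\big)\le e^{-z^2/512}.
\]
\end{lemma}

A displacement of size $\delta$ therefore separates marked from unmarked states by a margin $\delta/8$. This holds at every scale and for every distribution of $y$ chosen before the key. A Lipschitz model can use the margin to produce a displacement of size $2\delta$.

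\subsubsection{A Lower Bound for Every Environment}

\begin{theorem}\label{thm:lower}
Let the real transition $f$ and a second transition $g$ be $L$-Lipschitz, with $\sup\|f-g\|\le D$. Let $\mu$, $\rho_0$ and $\pi$ be arbitrary. Fix $0<\epsilon\le\Delta\le D$, $\kappa\in(0,1)$ and an integer $N\ge1$. Set
\[
n=2+\lceil\log_2(\Delta/\epsilon)\rceil,
\qquad
z^2=512\log\frac{16N^2D^2}{\kappa\epsilon^2},
\]
and assume $d\ge z^2$.
\begin{enumerate}
\item[(a)] For each $\sigma\in[0,\epsilon/(2z)]$ there is a $(4L+40D/\Delta)$-Lipschitz model $\hat f$ with $\epsilon_\mu(\hat f)\le\epsilon$ such that, with probability at least $1-\kappa$, a rollout of $(\rho_0,\pi,\hat f_\sigma)$ satisfies
\begin{equation}\label{eq:track}
\|\hat f(s_t,a_t)-g(s_t,a_t)\|\le\Delta
\end{equation}
for all $n\le t<N$.
\item[(b)] For each $\sigma\in[\epsilon/(2z),\Delta/z]$ there is a measurable model $\hat f$ with $\epsilon_\mu(\hat f)\le\epsilon$ such that, for every integer $k\ge0$, Eq.~\eqref{eq:track} holds for all $k+n\le t<N$ with probability at least
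\[
1-\kappa-\exp\Big(-\frac{k\epsilon^2}{8z^2\sigma^2}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Use independent marks whose sizes double until they reach $\Delta$. On an unmarked state the model predicts $f$ and writes mark $1$. On reading mark $j$ it writes mark $j+1$, and from mark $n$ onward it predicts $g$. The margins in Lemma~\ref{lem:mark} make these rules Lipschitz. In (b) the first mark must be large enough to survive the noise, so the model writes it only on a rare set.
\end{proof}

\begin{corollary}\label{cor:return}
Let $f$ be $L$-Lipschitz with values in a set $\Omega$ of diameter at most $D$, and let the reward $r(s)$ be $L_r$-Lipschitz. Take $N=\lceil H\log(1/\kappa)\rceil$ and the other parameters as in Theorem~\ref{thm:lower}, with $d\ge z^2$. For every $s^\star\in\Omega$, some $(4L+40D/\Delta)$-Lipschitz model with $\epsilon_\mu(\hat f)\le\epsilon$ satisfies
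\[
\Big|\frac{R(\pi,\hat f)}H-r(s^\star)\Big|\le L_r\Delta+\rmax\Big(\frac{n+1}H+2\kappa\Big).
\]
\end{corollary}

When $H\gg\log(1/\epsilon)$, the simulated average reward can thus be placed near any value that $r$ takes on $\Omega$. In high dimension, the contraction hypothesis in Eq.~\eqref{eq:fr} cannot be exchanged for a hypothesis on the environment or the data. Since $\rho_0$ is arbitrary, the same conclusion applies to branched rollouts much longer than $n$.

The obstruction is also statistical. Suppose next states are observed with standard Gaussian measurement noise. Then least squares over the realizable class $\{f,\hat f\}$ selects $\hat f$ with probability at least $1/4$ from any $m\le\epsilon^{-2}$ samples. Moreover, the requirement $d\gtrsim\log(1/\epsilon)$ in part (a) has the right order. Both claims are checked in Appendix~\ref{app:remarks}.

Theorem~\ref{thm:lower} describes what the loss certifies. It does not assert that gradient training finds these models, whose second derivatives are not uniformly bounded. The distribution $\mu$ is fixed before the model, so testing the final model on its own long rollouts would expose it. We have not optimized the constant $512$.

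\subsection{MBRL with Noisy Rollouts}\label{sec:noisy}

\subsubsection{Resampling Bridge Lemma}

An occupancy measure is the fixed point of many Bellman flow operators. We may therefore replace the real transition by a stochastic one with the same fixed point, and compare the noisy model with this substitute.

Let $Y\sim\nu^\pi$ and $Z=Y+\tau\xi$ with $\tau>0$. Write $K_{\nu^\pi}(\cdot|Z)$ for the conditional law of $Y$ given $Z$. For any kernel $K$ on $\R^d$, let $\hat T_{\tau,K}$ draw $\hat Y\sim\hat T(\cdot|s,a)$ and then $s'\sim K(\cdot|\hat Y+\tau\xi)$.

\begin{lemma}\label{lem:bridge}
If $\epsilon_{\rho_T^\pi}(\hat T)\le\epsilon$, then
\[
\KL\big(\rho_T^\pi\,\|\,\rho_{\hat T_{\tau,K}}^\pi\big)
\le\gamma H\Big(\frac{\epsilon^2}{2\tau^2}+\E\,\KL\big(K_{\nu^\pi}(\cdot|Z)\,\|\,K(\cdot|Z)\big)\Big).
\]
\end{lemma}

Both terms are averages under real distributions. Nothing has to be known about the model on the states that it generates.

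\subsubsection{Error of Noisy Rollouts}

\begin{theorem}\label{thm:upper}
Let $T$, $\hat T$ and $\pi$ be arbitrary, with $\epsilon_{\rho_T^\pi}(\hat T)\le\epsilon$ and $J(\nu^\pi)\le J$, where $0<\epsilon,J<\infty$. For every $\sigma>0$,
\begin{equation}\label{eq:kl}
\KL\big(\rho_T^\pi\,\|\,\rho_{\hat T_\sigma}^\pi\big)\le\gamma H\Big(\frac{\epsilon^2}{\sigma^2}+\frac{\sigma^2J}4\Big).
\end{equation}
For $\sigma^2=2\epsilon/\sqrt J$ the right side equals $\gamma H\epsilon\sqrt J$, and
\begin{equation}\label{eq:main}
|R(\pi,T)-R(\pi,\hat T_\sigma)|\le\rmax H\sqrt{\tfrac12\gamma H\epsilon\sqrt J}.
\end{equation}
For this $\sigma$, deterministic $f,\hat f$ and any $D>0$, the error of the model on its own rollouts satisfies
\begin{equation}\label{eq:self}
\E_{\rho_{\hat f_\sigma}^\pi}\min\{\|f-\hat f\|,D\}\le2\big(1+DH\sqrt J\big)\epsilon .
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
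In Lemma~\ref{lem:bridge}, take $K(\cdot|x)=\N(x,\tau^2I)$ and $\sigma^2=2\tau^2$. The logarithmic Sobolev inequality bounds the last expectation by $\tau^2J/2$. In other words, adding a second dose of noise is statistically close to undoing the first.
\end{proof}

Eq.~\eqref{eq:self} removes the asymmetry of the loss, since the error on simulated states is now linear in the error on real ones. The dimension enters only through $J$.

The two theorems also locate the necessary amount of noise. Eq.~\eqref{eq:kl} is informative when
\[
H\epsilon^2\ll\sigma^2\ll1/(HJ).
\]
Theorem~\ref{thm:lower}(b), with $k$ of order $H$, shows that the left condition is necessary in every environment it covers, up to the logarithmic factor $z^2$. An isotropic Gaussian fitted around $\hat f$ by maximum likelihood has variance at most $\epsilon^2/d$. For $d\ge4z^2$, noise of that size falls under Theorem~\ref{thm:lower}(a).

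Both theorems can apply to one model. Take $f(s,a)=a$ and $\rho_0=\pi(\cdot|s)=\N(0,I)$, with $\mu=\rho_f^\pi$. Let $r$ be the first state coordinate clipped to $[0,1]$, and take $g(s,a)=a+2e_1$ and $\Delta=1$. For large $H$, and $d$ a large multiple of $H$, Theorem~\ref{thm:lower} gives an $84$-Lipschitz model with loss at most $2^{-H/100}$. Its deterministic rollouts have reward error of order $H$. Since $J=d$, its noisy rollouts have reward error exponentially small in $H$.

A weaker bound holds for the mean-norm loss $\epsilon_1$ of Eq.~\eqref{eq:fr}:
\begin{equation}\label{eq:l1}
|R(\pi,f)-R(\pi,\hat f_\sigma)|\le\rmax H^2\Big(\frac{\epsilon_1}{2\sigma}+\TV\big(\nu^\pi\,\|\,\nu^\pi*\N(0,\sigma^2I)\big)\Big).
\end{equation}
With $\sigma=\sqrt{\epsilon_1}$, this tends to zero as $\epsilon_1\to0$ whenever $\nu^\pi$ has a density. With $\sigma^2=\epsilon_1/\sqrt J$ it is at most $\rmax H^2\epsilon_1^{1/2}J^{1/4}$.

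\subsubsection{Optimality}

\begin{theorem}\label{thm:minimax}
Fix $d\ge1$, $\gamma\in(0,1)$ and $\epsilon,J>0$. There are $\rho_0$, $\pi$, a reward $0\le r\le\rmax$, a model $\hat f$ and two $8$-Lipschitz environments $f_\pm$ such that $\sup\|f_\pm-\hat f\|\le\epsilon$, both next-state distributions have Fisher information at most $J$, and
\[
R(\pi,f_+)-R(\pi,f_-)\ge\frac\gamma{25}\,\rmax H\min\Big\{1,\sqrt{H\epsilon\sqrt J}\Big\}.
\]
\end{theorem}

Any estimate computed from $(\hat f,\rho_0,\pi,r,\gamma,\epsilon,J)$ has expected error at least half this amount in one of the two environments. For $\gamma\ge1/2$, the minimax error over bounded rewards is therefore
\[
\Theta\Big(\rmax H\min\Big\{1,\sqrt{H\epsilon\sqrt J}\Big\}\Big),
\]
and noisy rollouts attain it. The longest horizon that the loss certifies has order $1/(\epsilon\sqrt J)$.

\subsubsection{Systems with Bounded Fisher Information}

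If $\rho_0$ is invariant under the real closed loop, then $J(\nu^\pi)=J(\rho_0)$ at every horizon, however chaotic the dynamics are. A Hamiltonian system started from a Gibbs distribution of finite Fisher information is an example. Gaussian policies give examples away from equilibrium.

\begin{proposition}\label{prop:fisher}
Let $s_t=(y_{t-k+1},\dots,y_t)$ with $y_t\in\R^m$ and $d=km$. Suppose that $y_{t+1}=F(s_t)+a_t$ and $\pi(\cdot|s)=\N(U(s),v^2I)$, where $F+U$ is $L$-Lipschitz. Then for every $\gamma$,
\[
J(\nu^\pi)\le J(\rho_0)+d(1+L^2)/v^2 .
\]
\end{proposition}

The case $k=2$ covers the central-difference form of Newton's law with any Lipschitz force, after rescaling the action. There Eq.~\eqref{eq:main} grows like $\sqrt L$, whereas Lipschitz estimates over $H$ steps grow like $L^H$. The hypothesis of Theorem~\ref{thm:upper} can fail, for instance when the real states concentrate on a set of lower dimension. We address this in \S\ref{sec:singular}.

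\subsubsection{Application to Policy Optimization}

Theorem~\ref{thm:upper} fits the data aggregation scheme of \citet{ross2012}, whose analysis measures model error in total variation.

\begin{corollary}\label{cor:plan}
Let $J(\nu^\pi)\le J$ for all $\pi$ in a class $\Pi$, and let $\pi^\star\in\Pi$ satisfy $\rho_f^{\pi^\star}\le C\mu$. Put $\sigma^2=2\epsilon/\sqrt J$. For $i=1,\dots,M$, let $\pi_i$ maximize $R(\cdot,(\hat f_i)_\sigma)$ over $\Pi$. If
\[
\frac1M\sum_{i=1}^M\Big(\epsilon_{\rho_f^{\pi_i}}(\hat f_i)^2+C\,\epsilon_\mu(\hat f_i)^2\Big)\le\epsilon^2,
\]
then
\[
R(\pi^\star,f)-\frac1M\sum_{i=1}^MR(\pi_i,f)\le\rmax H\sqrt{2H\epsilon\sqrt J}.
\]
\end{corollary}

The hypothesis bounds the average loss of an online regression algorithm on real transitions. Policy optimization thus reduces to least squares and planning. It needs neither a trust region nor short rollouts, and the model class need not contain $f$.

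\subsection{MBRL with Singular State Distributions}\label{sec:singular}

When real states lie on a constraint surface or an attractor, noise moves them off it. We then follow the noise by a denoising step. For any probability measure $\lambda$, let $K_\lambda$ be the conditional law of $Y\sim\lambda$ given $Y+\tau\xi$.

\begin{theorem}\label{thm:singular}
Suppose that $\epsilon_{\rho_T^\pi}(\hat T)\le\epsilon$ and $\nu^\pi=w\lambda$, where $\log w$ is $\Lambda$-Lipschitz on the support of $\lambda$. Then
\[
\KL\big(\rho_T^\pi\,\|\,\rho_{\hat T_{\tau,K_\lambda}}^\pi\big)\le\gamma H\Big(\frac{\epsilon^2}{2\tau^2}+2d\Lambda^2\tau^2\Big).
\]
For $\Lambda>0$ and $\tau^2=\epsilon/(2\Lambda\sqrt d)$, Eq.~\eqref{eq:main} holds for this simulator with $4d\Lambda^2$ in place of $J$.
\end{theorem}

The measure $\lambda$ may have atoms or fractal support. If it is the next-state distribution of the data, one denoiser serves every policy that reweights it smoothly. The theorem uses the exact denoiser, and Lemma~\ref{lem:bridge} gives the corresponding bound for a learned one.

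\section{Conclusion}

In high dimension, an $\ell_2$ loss of $\epsilon$ certifies only $O(\log(1/\epsilon))$ steps of a deterministic rollout, whatever the environment and the data. With noise of variance $2\epsilon/\sqrt J$, the same loss certifies a horizon of order $1/(\epsilon\sqrt J)$, which is optimal. The guarantee concerns occupancy measures and cumulative rewards, and it does not promise accurate individual trajectories. Whether trained networks amplify their errors by recognizing their own outputs remains an empirical question.

\appendix
\section{Appendix}

\subsection{Standard Facts}

\begin{fact}[\citealp{hoeffding1963}]\label{fact:hoeffding}
A sum of $d$ independent $[-1,1]$-valued variables exceeds its mean by $t\ge0$ with probability at most $e^{-t^2/(2d)}$. The same bound holds for the lower tail.
\end{fact}

\begin{fact}[\citealp{kirszbraun1934}]\label{fact:kirszbraun}
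A Lipschitz map from a subset of one Euclidean space to another Euclidean space extends to the whole space with the same Lipschitz constant.
\end{fact}

\begin{fact}[\citealp{gross1975}]\label{fact:lsi}
If $G=\N(x,\tau^2I)$ and $\phi$ is weakly differentiable with $\int\phi^2\,dG=1$, then $\int\phi^2\log\phi^2\,dG\le2\tau^2\int\|\nabla\phi\|^2\,dG$.
\end{fact}

We also use the chain rule, data processing, joint convexity and lower semicontinuity of $\KL$, together with the inequalities $2\TV(P\|P')^2\le\KL(P\|P')$ and $\int(\sqrt{dP}-\sqrt{dP'})^2\le\KL(P\|P')$.

\subsection{MBRL with Deterministic Rollouts}

\begin{proof}[Proof of Lemma~\ref{lem:mark}]
The Jacobian of $Q-\mathrm{id}$ is diagonal, with entries of size at most $\alpha\le1$. Each entry of $\nabla S$ has size at most $1/\sqrt d$. Also $\|Q(y)-y\|\le\alpha h\sqrt d=\delta$.

The phases $\theta_l=y_l/h+u_l$ are independent and uniform modulo $2\pi$. The event $S(y)>\delta/16$ is the event $\sum_l\cos\theta_l>z\sqrt d/16$, so Fact~\ref{fact:hoeffding} gives the first bound.

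At the point $Q(y)+\sigma\xi$ the phases are $\theta_l-\alpha\sin\theta_l+\sigma\xi_l/h$, which are again independent. We have $\E[\cos\theta\cos(\alpha\sin\theta)]=0$, and $x\sin(\alpha x)\ge\alpha x^2-\alpha^3x^4/6$. Hence
\[
\E\cos\Big(\theta-\alpha\sin\theta+\frac{\sigma\xi_l}h\Big)
=e^{-\sigma^2/(2h^2)}\,\E[\sin\theta\sin(\alpha\sin\theta)]
\ge e^{-1/2}\Big(\frac\alpha2-\frac{\alpha^3}{16}\Big)\ge\frac\alpha4 .
\]
The sum of the cosines therefore has mean at least $z\sqrt d/4$. The second event requires this sum to be below $3z\sqrt d/16$, and Fact~\ref{fact:hoeffding} applies again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put
\[
\delta_1=\max\{\epsilon/2,\,z\sigma\},\qquad
\delta_j=\min\{2^{j-1}\delta_1,\,\Delta\},\qquad
p=e^{-z^2/512}=\frac{\kappa\epsilon^2}{16N^2D^2}.
\]
In both parts, $\sigma\le\delta_j/z$ and $\delta_j\le\delta_{j+1}\le2\delta_j$ for all $j$, and $\delta_j=\Delta$ for $j\ge n$. Given keys $u^1,\dots,u^N$, let $Q_j,S_j$ be the maps in Eq.~\eqref{eq:mark} with size $\delta_j$, strength $z$ and key $u^j$. Put $F_j=f$ for $j<n$ and $F_j=g$ for $j\ge n$.

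\medskip\noindent\emph{Step 1: a Lipschitz model for any choice of keys.}
Define
\begin{align*}
X_0&=\{s:\ S_i(s)\le\delta_i/16\text{ for all }1\le i<N\},\\
X_j&=\{s:\ S_j(s)\ge3\delta_j/16,\ \ S_i(s)\le\delta_i/16\text{ for all }j<i<N\},\qquad1\le j<N.
\end{align*}
Since $S_j$ is $1$-Lipschitz, $\mathrm{dist}(X_i,X_j)\ge\delta_j/8$ whenever $i<j$. On $X_j\times\A$ let
\[
e=Q_{j+1}\circ F_j-f=(F_j-f)+(Q_{j+1}-\mathrm{id})\circ F_j .
\]
On this set $e$ is $3L$-Lipschitz, and $\|e\|\le\delta_{j+1}+D\,\mathbf 1\{j\ge n\}\le2D$.

Let $i<j$. Then $\|e\|\le\delta_j(1+D/\Delta)$ on $X_i\times\A$, and $\|e\|\le\delta_j(2+D/\Delta)$ on $X_j\times\A$. Difference quotients between these two sets are thus at most $8(3+2D/\Delta)\le40D/\Delta$. So $e$ is $\max\{3L,40D/\Delta\}$-Lipschitz on its whole domain.

Extend $e$ by Fact~\ref{fact:kirszbraun}, and project its values onto the ball of radius $2D$ about the origin. The projection keeps the prescribed values and does not increase the Lipschitz constant. In part (a) we take $\hat f=f+e$, which is $(4L+40D/\Delta)$-Lipschitz, and we put $\Gamma=\R^d$.

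\medskip\noindent\emph{Step 2: the rare set for part (b).}
Let $q=\epsilon^2/(4z^2\sigma^2)\le1$. Let $\Gamma$ be the set of $x\in\R^d$ for which $x_1/\sigma+u_0$ has fractional part below $q$. Averaging over $u_0\in[0,1)$ shows that some $u_0$ gives $\mu(\Gamma\times\A)\le q$. Fix this value.

A normal variable of unit variance, reduced modulo one, has density at least $1-2\sum_{m\ge1}e^{-2\pi^2m^2}\ge1/2$. Hence $\Prob(y+\sigma\xi\in\Gamma)\ge q/2$ for every $y$. In part (b) we take $\hat f=f$ on $(X_0\setminus\Gamma)\times\A$ and $\hat f=f+e$ elsewhere.

In both parts $\delta_1^2\,\mu(\Gamma\times\A)\le\epsilon^2/4$. Therefore
\begin{equation}\label{eq:loss}
\epsilon_\mu(\hat f)^2\le\epsilon^2/4+4D^2\mu(X_0^c\times\A).
\end{equation}

\medskip\noindent\emph{Step 3: an ideal rollout.}
Draw the keys independently and uniformly. Start at $s_0\sim\rho_0$ and draw actions from $\pi$. Follow $f_\sigma$ until the first time $t_0$ at which $s_{t_0}\in\Gamma$. From then on, set
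\[
s_{t_0+j+1}=Q_{j+1}\big(F_j(s_{t_0+j},a_{t_0+j})\big)+\sigma\xi_{t_0+j+1},\qquad0\le j<N.
\]
In part (a), $t_0=0$. In part (b),
\[
\Prob(t_0>k)\le(1-q/2)^k\le\exp\big(-k\epsilon^2/(8z^2\sigma^2)\big).
\]
The time $t_0$ and the path up to that time are independent of the keys.

Fix $t<N$, condition on $t_0$, and let $j=\max\{t-t_0,0\}$. The state $s_t$ is independent of every key $u^i$ with $i>j$. If $j\ge1$, then $s_t=Q_j(y)+\sigma\xi_t$ with $y$ independent of $(u^j,\xi_t)$. By Lemma~\ref{lem:mark}, each of the at most $N$ inequalities defining $X_j$ fails at $s_t$ with probability at most $p$. Hence the event
\[
\mathcal B=\{s_t\notin X_{\max\{t-t_0,0\}}\text{ for some }t<N\}
\]
has probability at most $N^2p$. Likewise $\E\,\mu(X_0^c\times\A)\le Np$.

\medskip\noindent\emph{Step 4: fixing the keys.}
By averaging, some choice of keys satisfies
\[
\mu(X_0^c\times\A)+\Prob(\mathcal B\mid u^1,\dots,u^N)\le2N^2p=\frac{\kappa\epsilon^2}{8D^2}\le\kappa .
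\]
Neither term involves the extension in Step 1, so we only need that extension for these keys. Eq.~\eqref{eq:loss} gives $\epsilon_\mu(\hat f)^2\le\epsilon^2/4+\kappa\epsilon^2/2\le\epsilon^2$.

Run $\hat f_\sigma$ with the same randomness as the ideal rollout. Outside $\mathcal B$, induction on $t$ shows that the two rollouts agree through time $N$. For $t_0+n\le t<N$ we then have $\hat f(s_t,a_t)=Q_{t-t_0+1}(g(s_t,a_t))$, which is within $\Delta$ of $g(s_t,a_t)$. Together with the bounds on $t_0$, this proves both parts.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:return}]
Apply part (a) with $g\equiv s^\star$ and $\sigma=0$. With probability at least $1-\kappa$, we have $\|s_t-s^\star\|\le\Delta$ for $n<t\le N$. The remaining times have normalized discounted weight at most $1-\gamma^{n+1}+\gamma^{N+1}\le(n+1)/H+\kappa$.
\end{proof}

\subsection{Least Squares and the Dimension Condition}\label{app:remarks}

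Draw $m$ inputs from $\mu$, with labels $f(s,a)+\N(0,I)$. Let $V^2$ be the sum of $\|f-\hat f\|^2$ over these inputs. Given the inputs, least squares with random tie-breaking prefers $\hat f$ with probability $\Prob(\N(0,1)>V/2)\ge1/2-V/4$. If $m\le\epsilon^{-2}$, then $\E V\le\sqrt m\,\epsilon\le1$, and the probability is at least $1/4$.

For the dimension condition, take one action, $f\equiv0$ and $s_0=0$, and let $\mu$ be uniform on the unit ball $\mathbb B$. Let $\hat f$ be $\hat L$-Lipschitz with $\hat L\ge1$. Suppose $\|\hat f(x)\|\ge1/4$ at some $x\in\mathbb B$. Then $\|\hat f\|\ge1/8$ on the subset $x+(\mathbb B-x)/(16\hat L)$ of $\mathbb B$, so $\epsilon_\mu(\hat f)\ge\frac18(16\hat L)^{-d/2}$. A model with smaller loss keeps its deterministic rollout within distance $1/4$ of the origin. It cannot satisfy Eq.~\eqref{eq:track} with $g\equiv e_1$ and $\Delta=1/2$.

\subsection{MBRL with Noisy Rollouts}

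\begin{proof}[Proof of Lemma~\ref{lem:bridge}]
Write $\rho=\rho_T^\pi$, $\nu=\nu^\pi$, $T'=T_{\tau,K_\nu}$ and $T''=\hat T_{\tau,K}$. Adding noise and resampling from the posterior preserves $\nu$. Hence $\int T'\,d\rho=\nu$, and
\[
B_{\pi,T'}\rho=(1-\gamma)\rho_0+\gamma\nu=\rho .
\]
Fix $(s,a)$. Let $P$ and $\hat P$ be the convolutions of $T(\cdot|s,a)$ and $\hat T(\cdot|s,a)$ with $\N(0,\tau^2I)$. Apply the chain rule to the noisy point and the next state, and then discard the noisy point. This gives
\[
\KL\big(T'(\cdot|s,a)\,\|\,T''(\cdot|s,a)\big)\le\KL(P\|\hat P)+\E_{Z\sim P}\KL\big(K_\nu(\cdot|Z)\,\|\,K(\cdot|Z)\big).
\]
For any coupling $(Y,\hat Y)$ of the two predictions, joint convexity gives $\KL(P\|\hat P)\le\E\|Y-\hat Y\|^2/(2\tau^2)$. The $\rho$-average of $P$ is $\nu*\N(0,\tau^2I)$. Thus $c=\E_\rho\KL(T'\|T'')$ is at most the expression in parentheses in the lemma.

For any state distribution $m$, convexity, data processing and the chain rule give
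\[
\KL(\rho\,\|\,B_{\pi,T''}m)=\KL(B_{\pi,T'}\rho\,\|\,B_{\pi,T''}m)\le\gamma\big(\KL(\rho\|m)+c\big).
\]
Iterating from $m=\rho$ yields $\KL(\rho\|B_{\pi,T''}^j\rho)\le\gamma Hc$ for all $j$. The iterates converge to $\rho_{T''}^\pi$ in total variation, so lower semicontinuity proves the bound for state marginals. Appending the same policy to both marginals leaves the divergence unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\tau^2=\sigma^2/2$ and $K(\cdot|x)=\N(x,\tau^2I)$, so that $\hat T_{\tau,K}=\hat T_\sigma$. Let $\varphi_\tau$ be the density of $\N(0,\tau^2I)$, and let $\zeta=\nu*\varphi_\tau$ be the density of $Z$. The density of $K_\nu(\cdot|x)$ relative to $K(\cdot|x)$ is $\nu/\zeta(x)$. Fact~\ref{fact:lsi} gives
\[
\KL\big(K_\nu(\cdot|x)\,\|\,K(\cdot|x)\big)\le\frac{2\tau^2}{\zeta(x)}\int\|\nabla\sqrt\nu(y)\|^2\,\varphi_\tau(y-x)\,dy .
\]
Integrating the right side against $\zeta(x)\,dx$ gives $\tau^2J(\nu)/2$. Lemma~\ref{lem:bridge} now yields Eq.~\eqref{eq:kl}. Pinsker's inequality and Eq.~\eqref{eq:basic} yield Eq.~\eqref{eq:main}.

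For Eq.~\eqref{eq:self}, let $\psi=\min\{\|f-\hat f\|,D\}$ and $\hat\rho=\rho_{\hat f_\sigma}^\pi$. Then
\[
\E_{\hat\rho}\psi\le2\,\E_\rho\psi+2\int\psi\,\big(\sqrt{d\hat\rho}-\sqrt{d\rho}\big)^2\le2\epsilon+2D\,\KL(\rho\|\hat\rho).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Eq.~\eqref{eq:l1}]
Let $\hat\nu$ be the law of $\hat f(s,a)$ under $\rho$. By Eq.~\eqref{eq:basic}, the reward error is at most $\rmax H^2\TV(\nu\|\hat\nu*\varphi_\sigma)$. Gaussians with covariance $\sigma^2I$ and means $y,\hat y$ are within $\|y-\hat y\|/(2\sigma)$ in total variation. Hence $\TV(\nu*\varphi_\sigma\|\hat\nu*\varphi_\sigma)\le\epsilon_1/(2\sigma)$, and the triangle inequality proves the bound.

If $\nu$ has a density, then $\TV(\nu\|\nu*\varphi_\sigma)\to0$ as $\sigma\to0$, by continuity of translations in $L^1$. If $J(\nu)\le J$, this distance is at most $\frac\sigma2\E\int|\xi\cdot\nabla\nu|\le\sigma\sqrt J/2$.
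\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fisher}]
Put $\xi_i=(y_i-(F+U)(s_{i-1}))/v$. The path $(y_{1-k},\dots,y_t)$ has density proportional to $\rho_0(s_0)\prod_{i=1}^te^{-\|\xi_i\|^2/2}$. Let $\nabla$ denote differentiation in the coordinates of $s_t$. The weak logarithmic gradient of this density is
\[
\nabla\log\rho_0(s_0)-\sum_{i=\max\{1,t-k+1\}}^t(\nabla\xi_i)^\top\xi_i .
\]
Each matrix $\nabla\xi_i$ is a function of $s_{i-1}$, and its squared Frobenius norm is at most $m(1+L^2)/v^2$. Each $\xi_i$ is standard normal and independent of the past. The terms are therefore orthogonal in $L^2$, and their sum has second moment at most $J(\rho_0)+km(1+L^2)/v^2$.

By Cauchy--Schwarz, any mixture satisfies $\|\int\nabla p_\omega\,d\omega\|^2/\int p_\omega\,d\omega\le\int\|\nabla p_\omega\|^2/p_\omega\,d\omega$. Apply this first to integrate out the earlier coordinates, and then to $\nu^\pi=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\mathrm{Law}(s_t)$.
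\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:plan}]
Let $e_i^2$ be the $i$-th summand in the hypothesis. It bounds the squared loss of $\hat f_i$ under both $\rho_f^{\pi_i}$ and $\rho_f^{\pi^\star}$. Since $\pi_i$ is optimal in the noisy model, Eq.~\eqref{eq:kl} for these two policies gives
\[
R(\pi^\star,f)-R(\pi_i,f)\le2\rmax H\sqrt{\frac H2\Big(\frac{e_i^2}{\sigma^2}+\frac{\sigma^2J}4\Big)} .
\]
Average over $i$ and apply Jensen's inequality.
\end{proof}

\subsection{Optimality of Noisy Rollouts}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
After decreasing $\epsilon$ if necessary, we may assume $H\epsilon\sqrt J\le1$. Use a single action and $\hat f(s)=s$. We choose the two occupancy measures first and then build transitions that have them as fixed points.

Let $d=1$, and put
\[
\ell=\frac2{\sqrt J},\qquad
h=\Big(\frac{2H\epsilon}{\sqrt J}\Big)^{1/2}\le\ell,\qquad
b=\frac h{6\ell}=\frac{\sqrt{2H\epsilon\sqrt J}}{12}\le\frac16 .
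\]
Let $\rho_0$ have the logistic density $\phi(x)=1/(4\ell\cosh^2(x/2\ell))$. Its logarithmic derivative $\psi=\phi'/\phi$ satisfies $|\psi|\le1/\ell$ and $|\psi'|\le1/(2\ell^2)$. Define
\[
\chi(x)=\cos(x/h)+h\psi(x)\sin(x/h),\qquad\text{so that}\qquad\phi\chi=\big(h\phi\sin(x/h)\big)' .
\]
Then $\int\phi\chi=0$, $|\chi|\le2$ and $|\chi'|\le5/(2h)$. Set
\[
\nu_\pm=\phi\,(1\pm b\chi),\qquad\rho_\pm=(1-\gamma)\phi+\gamma\nu_\pm .
\]
These are probability densities between $2\phi/3$ and $4\phi/3$. Moreover
\[
|(\log\nu_\pm)'|\le\frac1\ell+\frac32\cdot\frac{5b}{2h}=\frac{13}{8\ell},
\]
so $J(\nu_\pm)\le2J/3$.

Let $f_\pm$ be the increasing map that pushes $\rho_\pm$ to $\nu_\pm$. Then $\rho_\pm$ is the fixed point of the Bellman flow operator of $f_\pm$. It is therefore the occupancy measure, and $\nu_\pm$ is the next-state distribution.

At a point $x$, the distribution functions of $\rho_\pm$ and $\nu_\pm$ differ by at most $bh\phi(x)/H$. On $[x-\ell,x+\ell]$ we have $\nu_\pm\ge\frac23e^{-1}\phi(x)\ge\phi(x)/6$. Since $6bh/H=\epsilon\le\ell$, it follows that $|f_\pm(x)-x|\le\epsilon$. In turn, $f_\pm'(x)=\rho_\pm(x)/\nu_\pm(f_\pm(x))\le8$.

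Take $r(x)=\rmax(1+\cos(x/h))/2$. Integration by parts gives
\[
R(\pi,f_+)-R(\pi,f_-)=\rmax H\gamma b\int\phi\chi\cos(x/h)\,dx=\rmax H\gamma b\int\phi\sin^2(x/h)\,dx .
\]
Also $|\int\phi\cos(2x/h)\,dx|\le\frac h2\int|\phi'|=h/(4\ell)\le1/4$, so the last integral is at least $3/8$. Since $\frac38\cdot\frac{\sqrt2}{12}>\frac1{25}$, this proves the case $d=1$.

For $d>1$, append independent Gaussian coordinates with total Fisher information at most $J/3$, and let all transitions leave them unchanged.
\end{proof}

\subsection{MBRL with Singular State Distributions}

\begin{proof}[Proof of Theorem~\ref{thm:singular}]
Write $\nu=\nu^\pi$, and let $Y,Y'$ be conditionally independent draws from $K_\nu(\cdot|Z)$. The density of $K_\lambda(\cdot|Z)$ relative to $K_\nu(\cdot|Z)$ is proportional to $1/w$. By Jensen's inequality,
\[
\KL\big(K_\nu(\cdot|Z)\,\|\,K_\lambda(\cdot|Z)\big)
=\E[\log w(Y')\mid Z]+\log\E[1/w(Y)\mid Z]
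\le\log\E\Big[\frac{w(Y')}{w(Y)}\,\Big|\,Z\Big].
\]
The pair $(Y,Y')$ is exchangeable, and both $Z-Y$ and $Z-Y'$ have law $\N(0,\tau^2I)$. Hence
\[
\E\frac{w(Y')}{w(Y)}=\E\cosh\Big(\log\frac{w(Y')}{w(Y)}\Big)
\le\E\cosh\big(\Lambda\|Z-Y\|+\Lambda\|Z-Y'\|\big)
\le\E\cosh(2\Lambda\tau\|\xi\|),
\]
where the last step uses convexity. Since $\E\|\xi\|^{2j}\le d^j\,\E\xi_1^{2j}$ for every $j\ge1$, the power series of $\cosh$ bounds the right side by $e^{2d\Lambda^2\tau^2}$. Jensen's inequality over $Z$ now shows that the expected divergence is at most $2d\Lambda^2\tau^2$. Lemma~\ref{lem:bridge} gives the KL bound. The reward bound follows from Pinsker's inequality and Eq.~\eqref{eq:basic}.
\end{proof}

\end{document}
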